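# The Sample Complexity of Causal Discovery from Discrete Data using Hidden Compact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden compact representation (HCR) model of Cai et al. (2018) orients a pair of categorical variables by assuming that the cause acts through a function with few values. Its guarantee is asymptotic. We determine how many observations the direction requires. Suppose that each variable has at most $n$ categories, that an unconfounded HCR model with at most $k$ hidden states holds in one direction, and that the distribution is $\varepsilon$-far in $\ell_1$ from every such model in the other. For known $2\le k\le n^{1/2-\delta}$, large $n$ and small $\varepsilon$, the optimal sample size is $\Theta(n\sqrt{k\log k}/\varepsilon^2)$, with absolute constants. Estimating the model takes $\Omega(nk/\varepsilon^2)$ observations, so for large $k$ the cause can be found long before its mechanism can be fitted. We also show that the BIC rule of Cai et al. can need $\Omega(nk\log n/\varepsilon^2)$ observations. Our optimal method takes exponential time, and a bound for low-degree statistics suggests that efficient methods need more data.

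## 1 Introduction

Conditional independence alone cannot orient a single pair of variables, so methods for this task restrict the causal mechanism. For discrete data, the restrictions studied include additive noise [Peters et al., 2010] and low-entropy noise [Kocaoglu et al., 2017]. Cai et al. [2018] proposed the HCR model, in which the cause is first reduced to a hidden variable with fewer values and the effect is then drawn given that variable. They proved that the reverse direction generally admits no such reduction, and that the Bayesian Information Criterion (BIC) finds the direction in the large-sample limit.

Compression matters most when variables have many categories, and then the contingency table is mostly empty. The practical question is how much data the direction needs. Finite-sample results are known for entropic inference [Compton et al., 2020] and for inference with interventions [Acharya et al., 2023]. Levi et al. [2013] test whether a collection of distributions forms $k$ clusters when each can be sampled at will. For HCR, the best bound we know of follows from low-rank estimation: Jain and Orlitsky [2020] learn an $n\times n$ distribution of rank $k$ from $O(nk\log^2(k/\varepsilon)/\varepsilon^2)$ observations. No method that first estimates the distribution can go below order $nk/\varepsilon^2$.

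We avoid estimating the distribution. As an example, let $X$ be a reported symptom and $Y$ the brand of a drug, and suppose that the brand causes the symptom through its active ingredient $g(Y)$. To refute the false claim $X\to Y$, nothing is lost by replacing the brand with the ingredient. In the smaller table, the false claim has only about $n+k^2$ free parameters instead of $nk$. We do not know $g$, but a true claim survives every grouping of its effect. So we can try all groupings, using tests reliable enough to allow this.

For the lower bound, we cannot simply compare both directions with an independent pair, because at the critical sample size the dependence is plainly visible. We show that what is visible is carried by repeated cells and four-cycles in the table, and that these look the same in both directions. This adapts small subgraph conditioning [Robinson and Wormald, 1994] to a polynomially growing number of states. The scale $k\log k$ is familiar, for fixed $k$, from graph colouring [Achlioptas and Naor, 2005] and from detecting Gaussian clusters against pure noise [Banks et al., 2018].

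Our contributions are 1) a method that finds the direction without fitting the mechanism, 2) a lower bound that matches it up to absolute constants for $k\le n^{1/2-\delta}$, with weaker bounds for larger $k$, and 3) lower bounds for BIC and for low-degree statistics.

## 2 Hidden Compact Representation Model

Let $X$ and $Y$ take values in $[n]$, and let $2\le k\le n$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

The forward model $\mathcal F_k$ consists of all distributions
$$P(x,y)=p(x)\,Q_{f(x)}(y),\qquad f:[n]\to[k],$$
where $p,Q_1,\dots,Q_k$ are arbitrary distributions on $[n]$. Exchanging $X$ and $Y$ gives the backward model $\mathcal B_k$. Define
$$\mathcal F_k(\varepsilon)=\{P\in\mathcal F_k:\ \|P-P'\|_1\ge\varepsilon\ \text{ for all }P'\in\mathcal B_k\},$$
and define $\mathcal B_k(\varepsilon)$ symmetrically. The gap $\varepsilon$ quantifies the identifiability theorem of Cai et al.: their assumption A1 makes it positive whenever the effect takes more than $k$ values.

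The **sample complexity** $m^*(n,k,\varepsilon)$ is the least $m$ for which some rule, given $m$ independent observations, names the correct direction with probability at least $2/3$ for every $P\in\mathcal F_k(\varepsilon)\cup\mathcal B_k(\varepsilon)$.

For $g:[n]\to[k]$, let $P^g$ be the law of $(X,g(Y))$. For $f:[n]\to[k]$, let $\mathcal M_f$ be the set of distributions on $[n]\times[k]$ of the form $\pi(x)R_{f(x)}(l)$.

**Lemma 1.** *(a) If $P\in\mathcal F_k$ with map $f$, then $P^g\in\mathcal M_f$ for every $g$.*

*(b) If $P\in\mathcal B_k(\varepsilon)$ with map $g$, then $\|P^g-R\|_1\ge\varepsilon$ for every $f$ and every $R\in\mathcal M_f$.*

*Proof.* Part (a) is immediate. For (b), let $K$ be the Markov kernel that draws $Y$ given $g(Y)$. Since $X$ and $Y$ are independent given $g(Y)$, we have $P=P^gK$. Also $RK\in\mathcal F_k$. Hence $\varepsilon\le\|P^gK-RK\|_1\le\|P^g-R\|_1$. ∎

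We use two published tests. Let $T,R$ be distributions on $D$ points, let $s\ge1$, and let $0<\varepsilon\le1$. Each test accepts if $T=R$ and rejects if $\|T-R\|_1\ge\varepsilon$, with error probability at most $e^{-s}$.

- **Identity test** [Diakonikolas et al., 2018]. If $R$ is known, $C(\sqrt{Ds}+s)/\varepsilon^2$ samples from $T$ suffice.
- **Closeness test** [Diakonikolas et al., 2021]. If both are unknown, $C\big((\sqrt{Ds}+s)/\varepsilon^2+D^{2/3}s^{1/3}/\varepsilon^{4/3}\big)$ samples from each suffice.

Write $\chi^2(T,R)=\sum T^2/R-1$. By Cauchy–Schwarz, every event $E$ depending on $N$ samples and on independent randomness satisfies
$$\Pr\nolimits_T(E)\le\big(\Pr\nolimits_R(E)\,e^{N\chi^2(T,R)}\big)^{1/2}.\tag{1}$$
So it is enough to test against a reference that is close in $\chi^2$, as in [Acharya et al., 2015]. We find one in a local net, in the manner of Le Cam [1973].

Put $t=2n\log k+k^2$, so that $n+k^2\le t$ and $k^n\le e^t$. Let $N$ be the larger of $\lceil2t\rceil$ and the sample size of the identity test for $D=nk$ and $s=150t$. Split the data into a first batch of Poisson($N$) size and a second batch of size $N$. If the first batch would exceed $3N$, stop without a decision.

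For maps $f,g$, let $z(f,g)\in\mathbb R^{n+k^2}$ list the square roots of the first-batch counts of $X$ and of $(f(X),g(Y))$. A vector $(u,v)$ of positive integers with the same indices defines a member of $\mathcal M_f$:
$$R_{f,u,v}(x,l)=\frac{u_x^2}{\sum_{x'}u_{x'}^2}\cdot\frac{v_{f(x),l}^2}{\sum_{l'}v_{f(x),l'}^2}.$$

**Algorithm 1** Examination of the direction $X\to Y$

1. For each pair $(f,g)$, list all positive integer vectors $(u,v)$ within Euclidean distance $6\sqrt t$ of $z(f,g)$.
2. For each listed vector, run the identity test of $P^g$ against $R_{f,u,v}$ on the second batch.
3. Say that $f$ *answers* $g$ if at least one of these tests accepts.
4. Return "survives" if some $f$ answers every $g$. Otherwise return "refuted".

Our method runs Algorithm 1 in both directions. If exactly one direction survives, it infers that direction. Otherwise it makes no decision.

## 3 Finite-Sample Identifiability

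We first check that the net contains a good reference.

**Lemma 2.** *Let $\pi$ be a distribution on $D$ points and let $\Lambda>0$. Put $u_i=\lfloor\sqrt{\Lambda\pi_i}\rfloor+1$ and $\bar\pi_i=u_i^2/\|u\|_2^2$. Then $\chi^2(\pi,\bar\pi)\le36D/\Lambda$. If $\Lambda\ge D$, then also $\pi\le4\bar\pi$.*

*Proof.* We have $\|u\|_2\le\sqrt\Lambda+\sqrt D$, so $\pi_i/\bar\pi_i\le4\max(1,D/\Lambda)$. This proves the second claim, and the first when $\Lambda<D$.

Now let $\Lambda\ge D$. The vector $u/\sqrt\Lambda$ is within $\sqrt{D/\Lambda}$ of the unit vector $\sqrt\pi$, and normalizing it at most doubles this distance. Thus
$$\chi^2(\pi,\bar\pi)=\sum_i(\sqrt{\pi_i}-\sqrt{\bar\pi_i})^2\big(1+\sqrt{\pi_i/\bar\pi_i}\big)^2\le36D/\Lambda.\qquad∎$$

**Theorem 1.** *Let $2\le k\le n$ and $0<\varepsilon\le1$. The method uses at most*
$$C\sqrt{nk\,(n\log k+k^2)}\,/\varepsilon^2$$
*observations. If $P\in\mathcal F_k$, it infers $Y\to X$ with probability at most $e^{-n}$. If $P\in\mathcal F_k(\varepsilon)$, it infers $X\to Y$ with probability at least $1-e^{-n}$. The symmetric statements hold for $\mathcal B_k$.*

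*A variant has the same guarantees with*
$$C\big(n\sqrt{k\log k}/\varepsilon^2+n(k^2\log k)^{1/3}/\varepsilon^{4/3}\big)$$
*observations.*

*Proof.* The method uses at most $4N$ observations, and $t\le3nk$, which gives the first sample size. The first batch is too large with probability at most $e^{-N}\le e^{-2t}$.

*A true direction survives.* Let $P\in\mathcal F_k$ with map $f$, and fix $g$. For a Poisson variable $Z$ with mean $\lambda$, Chernoff's bound gives $\Pr(|\sqrt Z-\sqrt\lambda|\ge x)\le2e^{-x^2}$. Hence $\mathbb E\,e^{(\sqrt Z-\sqrt\lambda)^2/2}\le3$.

Let $\zeta$ be the vector $z(f,g)$ with the counts replaced by their means. Each of the two blocks of $z(f,g)$ has at most $t$ coordinates, and these are independent. So the squared error of a block exceeds $9t$ with probability at most $3^te^{-9t/2}\le e^{-3t}$. If neither does, then $(u,v)=\lfloor\zeta\rfloor+1$ is listed, because $\sqrt{18t}+\sqrt t<6\sqrt t$.

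Write $P^g(x,l)=p(x)Q^g_{f(x)}(l)$ and $R_{f,u,v}(x,l)=\bar p(x)\bar Q_{f(x)}(l)$, and let $w_j=P(f(X)=j)$. Apply Lemma 2 to $p$ with $\Lambda=N$, and to $Q_j^g$ with $\Lambda=Nw_j$ whenever $w_j>0$. This gives
$$\begin{aligned}1+\chi^2(P^g,R_{f,u,v})&=\sum_x\frac{p(x)^2}{\bar p(x)}\big(1+\chi^2(Q^g_{f(x)},\bar Q_{f(x)})\big)\\&\le1+\frac{36n}N+4\sum_{j:w_j>0}w_j\frac{36k}{Nw_j}\le1+\frac{144t}N.\end{aligned}$$
By (1), the test against this fixed reference rejects with probability at most $e^{(144t-150t)/2}=e^{-3t}$. A union bound over $g$ shows that the direction is refuted with probability at most $3e^{-2t}$.

*A false direction is refuted.* Let $P\in\mathcal B_k(\varepsilon)$ with map $g$, and condition on the first batch. Since $\sum_{j\in\mathbb Z}e^{-(j-x)^2}\le3$ for every $x$, each list has at most $e^{36t}3^t\le e^{38t}$ members. By Lemma 1(b), every reference is $\varepsilon$-far from $P^g$. So some $f$ answers this $g$ with probability at most $e^{t+38t-150t}$.

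The failure probabilities over both runs total at most $6e^{-2t}\le e^{-n}$.

*The variant.* Take $t=2n\log k$ and list only the vectors $u$. Let $R$ be the law of $(X',g(Y))$, where $X'$ is redrawn from the $f$-class of $X$ with probabilities proportional to $u_x^2$. Then $R\in\mathcal M_f$, and a third batch supplies samples from it. Compare $P^g$ with $R$ by the closeness test, choosing $N$ accordingly.

For the true $f$, Lemma 2 applied within each class gives $\chi^2(P^g,R)\le36n/N$. The rest of the proof is unchanged, with (1) applied to the second batch. ∎

The next theorem shows that no rule can do substantially better. Its proof is in the supplementary material.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) If $\delta>0$, $n\ge n_0(\delta)$ and $2\le k\le n^{1/2-\delta}$, then $m^*(n,k,\varepsilon)\ge cn\sqrt{k\log k}/\varepsilon^2$.*

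*(b) If $n$ is large and $2\le k\le n/\log^2n$, then $m^*(n,k,\varepsilon)\ge cn\sqrt k/\varepsilon^2$.*

The hard instances are simple. Let $r=\lfloor n/2\rfloor$ and $q=\lfloor k/2\rfloor$, and let $\rho$ be a suitable constant multiple of $\varepsilon$. For $M\in[-1,1]^{r\times r}$, put
$$P_M\big((i,\alpha),(j,\beta)\big)=\frac{1+\rho\,\alpha\beta M_{ij}}{4r^2},\qquad i,j\in[r],\quad\alpha,\beta\in\{\pm1\}.\tag{2}$$
The *forward prior* is $M_{ij}=s_iV_{a_i,j}$, where the classes $a_i\in[q]$ and the signs $s_i,V_{l,j}$ are independent and uniform. The *backward prior* is its transpose.

Theorems 1 and 2 together give our main result.

**Theorem 3.** *For $\delta>0$, $n\ge n_0(\delta)$, $2\le k\le n^{1/2-\delta}$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\frac{n\sqrt{k\log k}}{\varepsilon^2}\le m^*(n,k,\varepsilon)\le C\,\frac{n\sqrt{k\log k}}{\varepsilon^2}.$$
*For large $n$, $2\le k\le n/\log^2n$ and $\varepsilon\le\min(\varepsilon_0,k^{-1/4})$, the same upper bound holds and is optimal within a factor $C\sqrt{\log k}$.*

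## 4 Comparison with Baselines

Our comparisons are mathematical, and we report no experiments. Table 1 summarizes them in the first range of Theorem 3. The theorems of this section are proved in the supplementary material.

Table 1: Worst-case sample sizes.

| Task | Observations |
|---|---|
| Testing independence [Diakonikolas and Kane, 2016] | $\Theta(n/\varepsilon^2)$ |
| **Finding the direction, optimally** | $\Theta(n\sqrt{k\log k}/\varepsilon^2)$ |
| Estimating $P\in\mathcal F_k$ | $\Omega(nk/\varepsilon^2)$ |
| Finding the direction by low-rank estimation | $O(nk\log^2(k/\varepsilon)/\varepsilon^2)$ |
| Finding the direction by BIC | $\Omega(nk\log n/\varepsilon^2)$ |

The third row holds because $\mathcal F_k$ contains every distribution on $[k]\times[n]$.

### 4.1 The BIC Rule

Cai et al. score a map $f$ with $j$ values by its maximized log-likelihood minus $\frac12(j+1)(n-1)\log m$. They infer the direction with the higher best score, and report "non-identifiable" in case of a tie.

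**Theorem 4.** *Let $n$ be large, $2\le k\le n/\log^2n$ and $0<\varepsilon\le\varepsilon_0$. There is $P\in\mathcal F_k(\varepsilon)$ such that, for each $m$ with $n\le m\le cnk\log n/\varepsilon^2$, the exactly maximized BIC rule reports "non-identifiable" with probability at least $1-e^{-n}$.*

### 4.2 Efficient Methods

The fourth row of Table 1 is attained in polynomial time. First estimate $P$ within $c\varepsilon$ by the method of Jain and Orlitsky. The distance from the estimate to $\mathcal F_k$ is within a factor two of the weighted $k$-median cost of its conditional rows, and this cost can be approximated within a constant factor [Charikar et al., 2002].

Low-degree polynomials are a standard proxy for efficient algorithms [Kunisky et al., 2019]. The next result is evidence, but not a proof, that efficient methods need the factor $k$. Consider a Poisson($10m$) number of observations from (2). Let the subscripts $F$, $B$ and $0$ indicate that $M$ follows the forward prior, follows the backward prior, or has independent uniform signs.

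**Theorem 5.** *Fix a sufficiently large $k$, and let $0<\varepsilon\le\varepsilon_0$ and $m\le cnk/\varepsilon^2$. As $n\to\infty$, uniformly over polynomials $\phi$ of degree at most $n^{1/5}$ in the cell counts,*
$$|\mathbb E_F\phi-\mathbb E_B\phi|\le o(1)\sqrt{\operatorname{Var}_0\phi}.$$

## 5 Conclusion

Under an exact HCR model with $k\le n^{1/2-\delta}$ states, the causal direction costs $\Theta(n\sqrt{k\log k}/\varepsilon^2)$ observations. As $k$ grows, this lies strictly between the costs of detecting dependence and of estimating the mechanism. Two questions remain open: the exact rate for larger $k$, and whether any polynomial-time method can improve on order $nk/\varepsilon^2$.

# Supplementary Material

Let $k_0$ be a sufficiently large absolute constant. Put $\rho=8k_0^2\varepsilon$ and $\varepsilon_0=1/(16k_0^2)$, so that $\rho\le1/2$. We observe a Poisson($10m$) number of draws from (2). Given $M$, the blocks $(i,j)$ are then independent, and each receives a Poisson number of draws with mean $\lambda=10m/r^2$.

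## A. The hard instances

Call $a=(a_i)$ *balanced* if every class has between $r/(2q)$ and $2r/q$ rows. By Chernoff's bound, this fails with probability $\eta\le2qe^{-r/(8q)}$.

If $P'\in\mathcal B_k$ has conditional distributions $R_{g(y)}$, the triangle inequality gives
$$\sum_yP(y)\,\|P(\cdot\mid y)-R_{g(y)}\|_1\le2\|P-P'\|_1.\tag{3}$$

**Lemma 3.** *For large $n$ and $k_0\le k\le n/\log^2n$, the forward prior gives $P_M\in\mathcal F_k(\varepsilon)$ with probability at least $0.99$.*

*Proof.* The map $f(i,\alpha)=(a_i,\alpha s_i)$ has at most $2q\le k$ values, so $P_M\in\mathcal F_k$.

Call an ordered pair $(j,j')$ *close* if these two columns of $V$ differ in fewer than $q/4$ places. The expected number of close pairs is at most $r+r^2e^{-q/8}$. If $a$ is balanced and a pair is not close, the laws of $X$ given $(j,+)$ and given $(j',+)$ are at least $\rho/4$ apart.

Suppose that $a$ is balanced and that some $P'\in\mathcal B_k$ has $\|P_M-P'\|_1<\rho/64$. By (3), at least $r/2$ of the columns $(j,+)$ are at distance less than $\rho/8$ from their $R_{g(y)}$. At least $r^2/(4k)$ ordered pairs of these columns share a value of $g$, and all such pairs are close.

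By Markov's inequality, the failure probability is at most $\eta+4k(1/r+e^{-q/8})\le0.01$. Finally, $\rho/64\ge\varepsilon$. ∎

## B. Reduction to erasures

In the *erasure experiment*, each entry of a sign matrix $M$ is revealed exactly, independently with probability $\mu$. The following comparison is the method of Polyanskiy and Wu [2017].

**Lemma 4.** *Let $2\lambda\rho^2\le\mu\le1$. If two priors on sign matrices give total variation distance $\Delta$ in the erasure experiment, then they give distance at most $\sqrt{2\Delta}$ for the observed counts.*

*Proof.* Write the law of one block given $M_{ij}=\pm1$ as $K_\pm=K_0(1\pm\xi)$, where $K_0=(K_++K_-)/2$. Under $K_0$, the variable $\xi\in[-1,1]$ is symmetric, and
$$\mathbb E\xi^2\le\sum\big(\sqrt{K_+}-\sqrt{K_-}\big)^2\le\lambda\big(\sqrt{1+\rho}-\sqrt{1-\rho}\big)^2\le\mu.\tag{4}$$

If the input sign has mean $\theta$, the Fisher information of the output about $\theta$ is
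$$\mathbb E\frac{\xi^2}{1+\theta\xi}=\mathbb E\frac{\xi^2}{1-\theta^2\xi^2}\le\frac\mu{1-\theta^2}.$$
The right side is $\mu$ times the information of the input. In a family linear in $\theta$ with information $I$, we have $\mathrm{KL}(\theta\|\theta')=\int_{\theta'}^{\theta}(\theta-x)I(x)\,dx$. So this channel multiplies KL divergence by at most $\mu$, while the erasure channel multiplies it by exactly $\mu$.

Replace the channels by erasure channels one block at a time. By the chain rule, conditioning on the outputs of all other blocks, no replacement decreases the KL divergence between the outputs of two priors. The same therefore holds for the Jensen–Shannon divergence, which lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$. ∎

## C. Two moment bounds

View a set $S$ of matrix entries as a bipartite graph on rows and columns, with $|S|$ edges. Under the forward prior, put
$$w(S)=\mathbb E\prod_{e\in S}M_e,\qquad\tilde w(S)=\mathbb E\Big[\mathbf 1_{\{a\text{ balanced}\}}\prod_{e\in S}M_e\Big].$$

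Given $a$, the product has mean one if every row has even degree and every class occurs an even number of times among the neighbours of each column. Otherwise it has mean zero. Consequently:

- $0\le\tilde w\le w\le\tilde w+\eta$;
- $w$ vanishes unless all degrees are even;
- $w$ is multiplicative over connected components;
- a cycle with $2h$ edges has $w=q^{1-h}$.

**Lemma 5.** *Let $d>0$ and suppose that $\vartheta=4h^4q^2/r\le1/2$. Then*
$$\sum_{S\text{ connected},\ |S|=2h}w(S)^2(d/r)^{2h}\le4q^2(d/q)^{2h}.$$
*The sets that are not cycles contribute at most $6\vartheta q^2(d/q)^{2h}$.*

*Proof.* A contributing $S$ has an Euler tour, which makes $h$ visits to rows and $h$ visits to columns. Suppose that it has $h-h_1$ distinct rows and $h-h_2$ distinct columns. There are at most $r^{2h}(h^2/r)^{h_1+h_2}$ such tours.

The parity condition requires a pairing of the edges at each column in which paired edges lead to rows of the same class. There are at most $(2h)^{h_2}$ pairings. Splitting the columns according to a pairing adds $h_2$ vertices, so it leaves at most $1+h_2$ components. The class must be constant on each component. Hence
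$$w(S)\le(2h)^{h_2}q^{1+h_1+h_2-h}.$$

The sum is therefore at most $q^2(d/q)^{2h}\sum_{h_1,h_2\ge0}\vartheta^{h_1+h_2}$. Cycles are exactly the case $h_1=h_2=0$. ∎

**Lemma 6.** *Let $d\le q/10$, and put $Z(d)=\sum_S\tilde w(S)^2(d/r)^{|S|}$.*

*(a) If $q^2\le r$ and $d^2\le(q\log q)/16$, then $Z(d)\le e\sqrt r\,e^{Cd^4/q^2}$.*

*(b) If $d^2\le q/12$, then $Z(d)\le e^{Cd^4/q^2}$.*

*Proof.* Let $U,U'$ be independent vectors of uniform signs. Using $\cosh x\le e^{x^2/2}$ twice, we may replace them by Gaussian vectors. This gives, for any matrix $A$ with $\kappa^2\|A\|_{\rm op}^2\le1/2$,
$$\mathbb E e^{\kappa U^\top AU'}\le\det(I-\kappa^2AA^\top)^{-1/2}\le\exp\Big(\tfrac12\kappa^2\big(1+\kappa^2\|A\|_{\rm op}^2\big)\|A\|_F^2\Big).\tag{5}$$

Let primes denote an independent copy of the prior, and let $\mathcal E$ be the event that $a$ and $a'$ are both balanced. Then
$$Z(d)=\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_e\big(1+\tfrac drM_eM'_e\big)\Big].$$
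Define the $q\times q$ matrix $A_{ll'}=\sum_{i:\,a_i=l,\ a'_i=l'}s_is'_i$. On $\mathcal E$, its absolute row and column sums are at most $2r/q$, so $\|A\|_{\rm op}\le2r/q$.

With $\kappa=\operatorname{artanh}(d/r)$, we have $1+\frac drx=\sqrt{1-d^2/r^2}\,e^{\kappa x}$ for $x=\pm1$. Applying (5) to each of the $r$ columns of $V$ and $V'$ gives
$$Z(d)\le e^{-d^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\omega\|A\|_F^2/r}\big],\qquad\omega=\tfrac12d^2(1+7d^2/q^2)\le d^2.\tag{6}$$

*(a)* Replace $\mathbf 1_{\mathcal E}$ by the indicator that all $|A_{ll'}|\le2r/q$. Then replace the $r$ triples $(a_i,a_i',s_is_i')$ by a Poisson($r$) number of triples, which costs a factor at most $e\sqrt r$. The entries of $A$ become independent copies of a variable $G$ that is a difference of two independent Poisson variables, each of mean $\nu/2$. Here $\nu=r/q^2\ge1$.

For $0\le x\le2r/q$, Bennett's inequality and the concavity of the logarithm give
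$$\Pr(|G|\ge x)\le2e^{-\frac x2\log(1+x/\nu)}\le2e^{-x^2q\log q/(4r)}.$$
Let $\bar G=G\,\mathbf 1\{|G|\le2r/q\}$. Since $\omega\le(q\log q)/16$, it follows that $\mathbb Ee^{2\omega\bar G^2/r}\le3$. Also $\mathbb EG^2=\nu$ and $\mathbb EG^8\le C\nu^4$. Using $e^x\le1+x+x^2e^x$ and Cauchy–Schwarz,
$$\mathbb Ee^{\omega\bar G^2/r}\le1+\omega/q^2+C\omega^2/q^4.$$
Raise this to the power $q^2$ and substitute in (6).

*(b)* For $i\ne i'$, let $B_{ii'}$ indicate that $(a_i,a_i')=(a_{i'},a_{i'}')$, and put $B_{ii}=0$. With $U_i=s_is_i'$, we have $\|A\|_F^2=r+U^\top BU$. If $a$ is balanced, then $\|B\|_{\rm op}\le2r/q$.

For a matrix with zero diagonal, decoupling gives $\mathbb Ee^{\theta U^\top BU}\le\mathbb Ee^{4\theta U^\top BU'}$ [Vershynin, 2018, Theorem 6.1.1]. Take $\theta=\omega/r$. By (5), the right side is at most $\exp(24\theta^2\sum_in_i)$, where $n_i=\sum_{i'<i}B_{ii'}$.

Fix a balanced $a$ and reveal the $a_i'$ in order. Each $n_i$ is at most $2r/q$, so $24\theta^2n_i\le1$, and its conditional mean is at most $2r/q^2$. Since $e^x\le1+2x$ on $[0,1]$, the expectation in (6) is at most $\exp(\omega+96\omega^2/q^2)$. ∎

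## D. Proof of Theorem 2

It suffices to find a prior that lies in $\mathcal F_k(\varepsilon)$ with probability at least $0.99$ and whose counts are within total variation $0.1$ of those of its transpose. Indeed, at least $m$ draws are available with probability $0.99$, so a successful rule would force a distance of at least $1/3-0.04$.

**Bounded $k$.** For $k<k_0$, take $M_{ij}=s_ib_j$, with the $b_j$ independent and uniform on $k+1$ equally spaced points from $-1$ to $1$. Then $P_M\in\mathcal F_2$.

With probability tending to one, each point is taken by at least $r/(2k+2)$ columns. The corresponding $k+1$ conditional laws are at least $2\rho/k$ apart. Given any $k$ distributions, one of these laws is therefore at least $\rho/k$ from all of them. By (3), the distance to $\mathcal B_k$ is at least $\rho/(8k(k+1))\ge\varepsilon$.

Relative to $M=0$, the likelihood ratio has second moment
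$$\mathbb E\,e^{\lambda\rho^2\langle s,s'\rangle\langle b,b'\rangle}\le\big(1-(\lambda\rho^2r)^2\big)^{-1/2},$$
by the Gaussian comparison used in (5). This is close to one for $m\le cn/\varepsilon^2$, and the same holds for the transpose. Both parts of the theorem follow for $k<k_0$.

**Setup for $k\ge k_0$.** By Lemmas 3 and 4, it suffices to show that the erasure experiment with $\mu=d/r$ has $\Delta\le0.005$. This gives $m^*\ge rd/(20\rho^2)$.

Let $\Gamma$ be the graph of revealed entries and $\sigma$ their signs, and write $\sigma^S=\prod_{e\in S}\sigma_e$. Norms below refer to the measure under which $\Gamma$ has its usual law and the signs are uniform. The forward density and its restriction to balanced $a$ are
$$L=\sum_{S\subseteq\Gamma}w(S)\sigma^S,\qquad\tilde L=\sum_{S\subseteq\Gamma}\tilde w(S)\sigma^S.$$
We have $\|L-\tilde L\|_1=\eta$ and $\|\tilde L\|_2^2=Z(d)$. If $W$ is any function invariant under transposition, then $\Delta\le\|L-W\|_1$.

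**Part (b).** Take $W=1$ and $d^2=c_1q$ for a small constant $c_1$. By Lemma 6(b),
$$\|\tilde L-1\|_2^2\le e^{Cc_1^2}-1+2\eta.$$
Since $\eta\to0$, this gives $\Delta\le0.005$.

**Part (a).** Take $d=\frac18\sqrt{q\log q}$ and $H=\lceil\log^3r\rceil$. Since $q\le r^{1/2-\delta}$, Lemma 5 applies to all $h\le H$ when $n$ is large.

*Step 1: discard large components.* Let $w^\circ(S)=w(S)$ if every component of $S$ has at most $2H$ edges, and let $w^\circ(S)=0$ otherwise. Define $L^\circ$ from $w^\circ$ as $L$ is defined from $w$. By multiplicativity and Lemma 5,
$$\sum_Sw^\circ(S)^2(2\mu)^{|S|}\le\exp\Big(\sum_{h\ge2}4q^2(2d/q)^{2h}\Big)\le e^{C\log^2q}.$$
Lemma 6(a) gives $Z(2d)\le e\sqrt r\,e^{C\log^2q}$. Splitting the sum at $|S|=2H$,
$$\|\tilde L-L^\circ\|_2^2=\sum_S(\tilde w(S)-w^\circ(S))^2\mu^{|S|}\le\eta^2(r^2+1)^{2H}+4^{-H}e^{C\log^2r}.$$
Since $\eta\le2re^{-\sqrt r/8}$, we obtain $\|L-L^\circ\|_1=o(1)$.

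*Step 2: factor out the four-cycles.* Fix $\Gamma$. Let $\mathcal J$ be the set of its four-cycles that share no vertex with another four-cycle, and put
$$W=\prod_{J\in\mathcal J}(1+\sigma^J/q).$$
This is a positive density, and it is invariant under transposition.

Grouping the sets $S$ by their components outside $\mathcal J$ gives
$$L^\circ=\sum_Tw^\circ(T)\psi_T,\qquad\psi_T=\sigma^T\prod_{J\in\mathcal J\text{ not meeting }T}(1+\sigma^J/q).$$
Here $T$ ranges over the subgraphs of $\Gamma$ with even degrees and no component in $\mathcal J$, and two graphs *meet* if they share a vertex. Note that $\psi_\emptyset=W$.

Put $G(T,T')=\mathbb E_\sigma[\psi_T\psi_{T'}/W]$. The integrand is $\sigma^{T\triangle T'}$ times a product of factors $(1+\sigma^J/q)^{e_J}$. The exponent $e_J$ is $1$, $0$ or $-1$ according as $J$ meets neither, exactly one or both of $T$ and $T'$. The $\sigma^J$ are independent uniform signs. So $G(T,T')=0$ unless $T\triangle T'$ is a union of cycles of $\mathcal J$, each of which meets both $T$ and $T'$.

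Let $b(T)$ be the number of cycles of $\mathcal J$ that meet $T$. These cycles are vertex-disjoint, and $T$ has at most $|T|$ vertices, so $b(T)\le|T|$. From $(1+\sigma^J/q)^{-1}=(1-\sigma^J/q)/(1-q^{-2})$ we get
$$\sum_{T'}|G(T,T')|\le\Big(\frac{1+1/q}{1-q^{-2}}\Big)^{b(T)}\le2^{|T|}.$$
Since $G$ is symmetric, this row-sum bound and Cauchy–Schwarz give
$$\big(\mathbb E_\sigma|L^\circ-W|\big)^2\le\mathbb E_\sigma\frac{(L^\circ-W)^2}W\le\sum_{T\ne\emptyset}w^\circ(T)^22^{|T|}\le e^{\Xi}-1.$$
Here $\Xi$ is the sum of $w(S)^22^{|S|}$ over nonempty connected $S\subseteq\Gamma$ with $|S|\le2H$ and $S\notin\mathcal J$.

*Step 3: average over $\Gamma$.* Two distinct four-cycles that meet form a graph with at most eight edges and more edges than vertices. So the expected number of four-cycles outside $\mathcal J$ is at most $Cd^8/r$. Lemma 5 bounds the remaining terms of $\Xi$, and thus
$$\mathbb E\,\Xi\le\frac{Cd^8}{rq^2}+\sum_{h\ge3}4q^2(2d/q)^{2h}\le\frac{Cq^2\log^4q}r+\frac{C\log^3q}q.$$
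We always have $\mathbb E_\sigma|L-W|\le2$, and $\min(4,e^x-1)\le4x$ for $x\ge0$. Therefore
$$\Delta\le\|L-W\|_1\le o(1)+2\sqrt{\mathbb E\,\Xi}.$$
This is at most $0.005$ when $k_0$ is large and $n\ge n_0(\delta)$. ∎

## E. Proof of Theorem 4

The maximal correlation of $P_M$ is $\tau=\rho\|M\|_{\rm op}/r$. For balanced $a$, we have $\|M\|_{\rm op}\le\sqrt{2r/q}\,\|V\|_{\rm op}$. Also $\|V\|_{\rm op}\le C\sqrt r$ with probability tending to one [Vershynin, 2018, Theorem 4.4.5]. Together with Lemma 3, this gives some $P\in\mathcal F_k(\varepsilon)$ with $\tau^2\le C\varepsilon^2/k$. For $k<k_0$, the rank-one instance of Section D has the same property. We may therefore assume that $m\tau^2\le(n\log n)/32$.

Constant maps receive the same score in both directions. Fix a map $f$ with $j\ge2$ values. Let $T$ be the law of $(f(X),Y)$, let $T_0$ be the product of its marginals, and let $\hat T$ be its empirical version. The gain in log-likelihood over a constant map is $m$ times the empirical mutual information, which is at most $m\,\mathrm{KL}(\hat T\|T_0)$. The extra penalty is at least $(jn\log n)/8$.

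For $m$ samples from a distribution $T_0$ on $D$ points, $\mathbb E\,e^{m\,\mathrm{KL}(\hat T\|T_0)/2}\le2^{D-1}$ [Agrawal, 2020]. Moreover, $\chi^2(T,T_0)$ is a sum of at most $j-1$ squared canonical correlations, so it is at most $j\tau^2$. By (1), the probability that $f$ scores at least as well as a constant map is at most
$$\exp\Big(\tfrac12\big[mj\tau^2+jn-\tfrac1{16}jn\log n\big]\Big)\le\exp\big(\tfrac12jn-\tfrac1{64}jn\log n\big).$$

There are at most $j^n\le e^{jn}$ such maps. Summing over $j\ge2$ and over both directions gives at most $e^{-n}$ for large $n$. Outside this event, both directions choose a constant map and their scores tie. ∎

## F. Proof of Theorem 5

Choose $c$ so that $2\lambda\rho^2\le\mu=d/r$ with $d=q/2$. Under the law with subscript $0$, the variables $\xi_e$ of Lemma 4 are independent and centred, with variance at most $\mu$ by (4). The forward density is $\sum_Sw(S)\xi^S$, and the backward density is $\sum_Sw(S^\top)\xi^S$.

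Put $D=n^{1/5}$. A polynomial of degree at most $D$ is orthogonal to $\xi^S$ whenever $|S|>D$. Hence
$$|\mathbb E_F\phi-\mathbb E_B\phi|^2\le\operatorname{Var}_0\phi\cdot\sum_{|S|\le D}\big(w(S)-w(S^\top)\big)^2\mu^{|S|}.$$

A term vanishes if every component of $S$ is a cycle. For the other terms, bound the square by $w(S)^2+w(S^\top)^2$, single out one component that is not a cycle, and apply Lemma 5 to all components. The sum is then at most $Cq^4e^{q^2}D^4/r$, which tends to zero for fixed $k$. ∎
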